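\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Treewidth as dimension in a two-player voting game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many voters are located in a metric space. Alice chooses a position, Bob replies with a position of his own, and each voter supports the nearer candidate, with ties split evenly. In $\mathbb{R}^d$, the share of the vote that Alice can always secure is $1/(d+1)$. We show that, on networks with arbitrary edge lengths, treewidth takes over the role of dimension. On every network of treewidth at most $k$, Alice can secure a share of $1/(k+1)$, and for each $k$ this constant is best possible, even among planar networks. Conversely, every graph of large treewidth admits edge lengths and voters for which her share is small. Her worst-case share is within a constant factor of the reciprocal of the treewidth for graphs excluding a fixed minor, and is polynomially related to it for all graphs. We also show that the Euclidean bound is unstable: for $d\geq2$, an arbitrarily small smooth perturbation of the metric of $\mathbb{R}^d$, with voters chosen to suit it, allows Bob to take almost all the votes.
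\end{abstract}

\section{Introduction}

Let $(X,\rho)$ be a metric space, and let $S$ be a finite non-empty family of points of $X$, called \emph{voters}. Several voters may share a location. Alice announces a position $a\in X$, and Bob then replies with a position $b\in X$. A candidate \emph{claims} those voters who are strictly closer to them than to their opponent. If Alice claims $V_A$ voters and Bob claims $V_B$, then Alice's \emph{share} is
\[
\frac12+\frac{V_A-V_B}{2|S|}.
\]
This is her proportion of the vote when ties are split evenly. Let $\alpha(X)$ be the supremum of the numbers $\alpha$ such that, for every $S$, Alice has a position whose share is at least $\alpha$ against every reply. Bob may copy Alice, so $\alpha(X)\leq1/2$.

For the real line, the median voter theorem \cite{Black} gives $\alpha(\mathbb{R})=1/2$. Stylianou \cite{Sty} characterized the sets of voters in $\mathbb{R}^d$ for which Alice can secure a share of $1/2$. His paper ends with the result, obtained with Ellis and Johnson from Rado's centerpoint theorem \cite{Rado}, that
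\begin{equation}\label{eq:rado}
\alpha(\mathbb{R}^d)=\frac1{d+1}.
\end{equation}
(There, $b\neq a$ is required and only $V_A$ is counted, but the proof gives the same value under our convention.) We would like to know which features of a space give Alice a guarantee of this kind.

The question is particularly natural when the candidates are shops or public facilities, and the voters travel to them along roads. All our graphs are finite and simple. A \emph{network} is obtained from a connected graph $G$ with at least one edge by turning each edge into a segment of some positive length. It carries the shortest-path metric, and both voters and candidates may be located anywhere on it. We write $\alpha(G)$ for the infimum of $\alpha(X)$ over all networks $X$ obtained from $G$.

In location theory, Alice's task is known as the $(1|1)$-centroid problem \cite{Hakimi}. On a tree she can always secure half of the vote \cite{HT}, and Bandelt \cite{Bandelt} studied the other networks on which she can do so for voters located at vertices. Gerbner, M\'esz\'aros, P\'alv\"olgyi, Pokrovskiy and Rote \cite{GMPPR} showed, by discretizing high-dimensional simplices, that on general graphs her share can be arbitrarily small. They raised the possibility that natural classes of graphs favour one of the players, and proved guarantees for Alice on trees. In a different direction, Rusciano \cite{Rus} extended the centerpoint theorem, with the same constant, to absolutely continuous measures on complete simply connected manifolds of non-positive curvature.

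Before stating our main results, we look at an easy example. It is built from a Condorcet cycle, and serves as the network version of a $k$-dimensional simplex.

\begin{prop}\label{prop:simplex}
For every $k\geq1$, there is a network on $K_{k,k+1}$ with $k+1$ voters in which Bob can always claim at least $k$ of them.
\end{prop}

\begin{proof}
Let the two vertex classes be $\{y_j:j\in\mathbb{Z}_k\}$ and $\{z_i:i\in\mathbb{Z}_k\}\cup\{z_*\}$, and let the second class be the voters. Give $y_jz_*$ length $k$, and give $y_jz_i$ length $k+r$, where $r\in\{0,\dots,k-1\}$ is the residue of $j-i$. Every edge has length less than $2k$, while any two voters are at distance at least $2k$. So, if $a\neq y_j$ lies on an edge $y_jz$, then $b=y_j$ claims every voter other than $z$. If $a=y_j$, then Bob chooses the point of the edge $y_{j-1}z_*$ at distance $1/2$ from $y_{j-1}$. This is closer than $a$, by at least $1/2$, to every voter other than $z_j$.
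\end{proof}

A \emph{tree decomposition} of $G$ consists of a tree $D$ and a \emph{bag} $B_z\subseteq V(G)$ for each node $z$ of $D$. Each edge of $G$ must lie in some bag, and the nodes whose bags contain any given vertex must form a non-empty subtree. The \emph{treewidth} of $G$ is the least $k$ for which there is such a decomposition with all bags of size at most $k+1$. Trees have treewidth $1$, and $K_{k,k+1}$ has treewidth $k$. Our first main result is an exact analogue of \eqref{eq:rado}.

\begin{theorem}\label{thm:tw}
Let $k\geq1$. On any network of treewidth at most $k$, and for any voters, Alice can secure a share of at least $1/(k+1)$ by choosing a suitable vertex or voter location. Moreover, the infimum of $\alpha(G)$ over connected planar graphs of treewidth at most $k$ is exactly $1/(k+1)$.
\end{theorem}

\begin{remark}
There is no such bound for $V_A$ alone. If $K_{2,m}$ has unit lengths and the voters form its class of size $m$, then Bob can always ensure that $V_A\leq1$, by choosing one of the other two vertices. This is why we split ties.
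\end{remark}

Our second result says that large treewidth harms Alice on every graph.

\begin{theorem}\label{thm:every}
Let $G$ be a connected graph of treewidth $k\geq1$, and let $g$ be largest such that the $g\times g$ grid is a minor of $G$. Then
\[
\frac1{k+1}\leq\alpha(G)\leq\frac{11}{g}.
\]
Consequently:
\begin{enumerate}[(i)]
\item If $G$ is planar, then $\alpha(G)\leq88/(k+1)$.
\item If $G$ has no $H$-minor, then $\alpha(G)\leq C_H/(k+1)$, where $C_H$ depends only on $H$.
\item In all cases, $\alpha(G)\leq Ck^{-1/10}$, where $C$ is an absolute constant.
\end{enumerate}
In particular, $\alpha$ is bounded away from zero on a class of connected graphs if and only if the class has bounded treewidth.
\end{theorem}

We will see that the exponent in (iii) cannot be improved beyond $1/2$, although we do not determine its best value.

Our third result returns to $\mathbb{R}^d$. For a positive function $\varphi$ on $\mathbb{R}^d$, let $\rho_\varphi(x,y)$ be the infimum of $\int\varphi(\gamma)|\gamma'|$ over Lipschitz curves $\gamma$ from $x$ to $y$. This is the travel time when the local speed is $1/\varphi$, and $\varphi=1$ gives the Euclidean metric.

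\begin{theorem}\label{thm:smooth}
Let $d\geq2$ and $r\geq0$ be integers, and let $0<\epsilon<1$. There exist a smooth function $\varphi:\mathbb{R}^d\to[1-\epsilon,1]$ and a finite set $S\subset\mathbb{R}^d$ such that:
\begin{enumerate}[(i)]
\item $\varphi=1$ outside a compact set, and all partial derivatives of $\varphi$ of orders $1,\dots,r$ are at most $\epsilon$ in absolute value.
\item In the metric $\rho_\varphi$, whatever position Alice chooses, Bob can claim more than $(1-\epsilon)|S|$ voters.
\end{enumerate}
\end{theorem}

The voters here are chosen together with the metric. This is unavoidable: we will also show that, for a fixed set of voters in general position, small enough perturbations preserve the bound \eqref{eq:rado} up to a loss of $d$ voters.

We begin with Alice. Networks have no convexity to offer her, and we replace it with a covering property: however Bob plans his replies, the territories left to Alice at the vertices of some single bag cover the whole graph. This also identifies the voting rules that always have a stable outcome on networks of treewidth at most $k$.

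All the remaining strategies for Bob come from one construction, a spiral crossing $k$ rays. Its edge lengths are chosen so that moving to the neighbouring ray, and then slightly outwards, pleases nearly everyone. The spiral has treewidth at most $k$, a long enough piece of it fits into a grid of side $3k$, and it can be drawn in $\mathbb{R}^d$ with arbitrarily small changes of speed. These three facts lead to the three theorems.

\section{The strategy for Alice}

Suppose that Bob has fixed a reply $b_x$ to the position $x$. Let $w_x(v)$ be the part of the vote of $v$ that Alice then receives. Thus $w_x(v)$ is $1$, $1/2$ or $0$, according as $\rho(x,v)$ is less than, equal to or greater than $\rho(b_x,v)$.

\begin{obs}\label{obs:path}
If $x$ lies on a shortest path from $u$ to $v$, then $w_x(u)+w_x(v)\geq1$.
\end{obs}

Indeed, $\rho(u,x)+\rho(x,v)\leq\rho(u,b_x)+\rho(b_x,v)$, so if Bob claims one of $u,v$, then Alice claims the other.

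\subsection{Networks of bounded treewidth}

\begin{lemma}\label{lem:cover}
Fix a network on $G$, a tree decomposition of $G$, and a reply $b_x\neq x$ to every vertex $x$. Then some bag $B$ satisfies $\sum_{x\in B}w_x(v)\geq1$ for every vertex $v$.
\end{lemma}

\begin{proof}
For $Y\subseteq V(G)$, call a vertex $v$ \emph{free of $Y$} if $\sum_{x\in Y}w_x(v)<1$. Such a vertex is free of every subset of $Y$. It does not belong to $Y$, since $w_v(v)=1$.

We first show that any two vertices $u,v$ that are free of $Y$ are joined by a path avoiding $Y$. Suppose that $x\in Y$ lies on some shortest path from $u$ to $v$. Neither $w_x(u)$ nor $w_x(v)$ equals $1$, so Observation \ref{obs:path} shows that both equal $1/2$. As $u$ is free of $Y$, there is at most one such $x$. If there is none, then any shortest path will do. Otherwise, $\rho(u,b_x)=\rho(u,x)$ and $\rho(b_x,v)=\rho(x,v)$, so some shortest path from $u$ to $v$ passes through $b_x$. The only point of this path at distance $\rho(u,x)$ from $u$ is $b_x$. The path therefore avoids $x$, and hence all of $Y$.

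Now assume that the lemma is false. We finish with the usual argument for havens, as in \cite{ST}. For each node $z$ of the decomposition tree $D$, choose a vertex $v_z$ that is free of $B_z$. The nodes whose bags contain $v_z$ form a subtree not containing $z$, and we draw an arrow from $z$ along the first edge towards this subtree. There are more arrows than edges, so some edge $zz'$ receives an arrow in each direction. The bags containing $v_z$ and those containing $v_{z'}$ then lie on opposite sides of this edge. Hence every path from $v_z$ to $v_{z'}$ meets $B_z\cap B_{z'}$. But both vertices are free of $B_z\cap B_{z'}$, which contradicts the previous paragraph.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm:tw}]
Subdividing an edge does not increase the treewidth: a tree remains a tree, and in any other case we can attach a new bag of size three. We may therefore assume that every voter is at a vertex. Suppose that every vertex $x$ has a reply $b_x$ that holds Alice's share below $1/(k+1)$. This share is less than $1/2$, so $b_x\neq x$. Lemma \ref{lem:cover} gives a bag $B$, with $|B|\leq k+1$, for which
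\[
|S|\leq\sum_{x\in B}\sum_{v\in S}w_x(v)<|B|\cdot\frac{|S|}{k+1}\leq|S|,
\]
a contradiction.
\end{proof}

\subsection{General voting rules}

A \emph{voting rule} is a family $\mathcal{W}$ of non-empty subsets of a finite set of voters, called \emph{winning coalitions}. Once the voters have been placed, a position $a$ is \emph{stable} if no reply to $a$ claims all the members of a winning coalition. Schofield \cite{Sch} and Strnad \cite{Str}, extending work of Greenberg \cite{Gre}, showed that stable positions exist for continuous convex preferences on a compact convex subset of $\mathbb{R}^d$, provided that any $d+1$ winning coalitions intersect. Here too, treewidth replaces dimension.

\begin{cor}
Let $k\geq1$. A voting rule has a stable position for every placement of its voters on every network of treewidth at most $k$ if and only if any $k+1$ winning coalitions, not necessarily distinct, have a common member.
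\end{cor}

\begin{proof}
Suppose that some placement has no stable position, and subdivide so that all voters are at vertices. For each vertex $x$, choose a reply $b_x$ claiming a winning coalition $W_x$. If $B$ is the bag from Lemma \ref{lem:cover}, then no voter belongs to $W_x$ for all $x\in B$.

Conversely, suppose that $k+1$ winning coalitions have no common member. Index them as $W_z$, where $z$ runs over the $k+1$ voter locations in Proposition \ref{prop:simplex}. Place each voter $v$ at some $z$ with $v\notin W_z$. Bob can always claim everybody outside a single location $z$, and this includes all of $W_z$.
\end{proof}

\subsection{Networks with few edges}

On sparse graphs, Alice can sometimes do much better than Theorem \ref{thm:tw} suggests. The following count is in the spirit of the Borodin--Hopcroft bound for oblivious routing \cite{BH}.

\begin{prop}\label{prop:edges}
If $G$ is connected and has $m\geq1$ edges, then $\alpha(G)\geq1/(8\sqrt m)$.
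\end{prop}

\begin{proof}
Let $\epsilon=1/(8\sqrt m)$, and suppose that every point $x$ has a reply $b_x$ that holds Alice's share below $\epsilon$. The set $N(x)$ of voters with $w_x(v)>0$ then has size less than $2\epsilon|S|$.

Each closed half of an edge is a shortest path. If Alice chooses a median of the voters on such a half, then she receives at least half of their votes, as we see by pairing them from the outside inwards and using Observation \ref{obs:path}. Hence each edge contains fewer than $4\epsilon|S|$ voters. For an edge $e=xy$, let $N(e)$ consist of $N(x)$, $N(y)$ and the voters on $e$. Then $|N(e)|<8\epsilon|S|$.

Any two voters $u,v$ belong to a common $N(e)$. This is clear if they lie on a common edge. Otherwise, let $e_1,\dots,e_l$ be the edges used, wholly or in part, by a shortest path from $u$ to $v$, and let $i$ be largest such that $u\in N(e_i)$. If $i=l$, we are done. If not, the common vertex $x$ of $e_i$ and $e_{i+1}$ has $u\notin N(x)$, so $v\in N(x)\subseteq N(e_i)$ by Observation \ref{obs:path}. It follows that $|S|^2\leq\sum_e|N(e)|^2<64m\epsilon^2|S|^2=|S|^2$, a contradiction.
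\end{proof}

Cubic expanders have treewidth $k$ proportional to their number of edges, so they satisfy $\alpha(G)\geq ck^{-1/2}$ for a constant $c>0$. Thus Theorem \ref{thm:every}(ii) does not extend to all graphs.

\section{The strategy for Bob}

\subsection{The spiral}

Let $n>k\geq2$. The graph $\Gamma=\Gamma_{k,n}$ has vertices $1,\dots,n$, \emph{spiral edges} $\{t-1,t\}$, and \emph{ray edges} $\{t,t+k\}$. The ray edges join each residue class modulo $k$ into a path, which we call a \emph{ray}. The intervals of $k+1$ consecutive vertices are the bags of a tree decomposition, so $\Gamma$ has treewidth at most $k$.

The graph is also planar. For any $\lambda>1$, draw the spiral edges along the curve with polar coordinates
\begin{equation}\label{eq:spiral}
(\lambda^\tau,\,2\pi\tau/k),\qquad 1\leq\tau\leq n,
\end{equation}
with vertex $t$ at $\tau=t$, and draw the ray edges as radial segments.

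Fix \emph{heights} $h_1<\dots<h_n$, with consecutive differences at least $1$. We identify each edge with the interval between the heights of its ends, so that every point $x$ of $\Gamma$ has a height $h(x)$. For a small $s>0$, define \emph{tolls} $c_t=s4^{-t}$, for $t\in\mathbb{Z}$. On a ray edge, length is the same as difference in height. The spiral edge $\{t-1,t\}$ has length $h_t-h_{t-1}+c_t$, spread uniformly with respect to height.

Higher tolls are cheaper. So a voter travelling upwards does well to follow her own ray for as long as possible, and only then take the spiral. To record the tolls she pays, let $i,t$ be integers, let $r\in\{0,\dots,k-1\}$ be the residue of $t-i$, and put
\[
F_i(t)=\sum_{j=t-r+1}^{t}c_j.
\]
This depends on $i$ only modulo $k$, and all congruences below are modulo $k$. We have $F_i(t+k)\leq F_i(t)$, and
\begin{equation}\label{eq:step}
F_i(t)=0\quad\text{if }t\equiv i,\qquad\qquad F_i(t)=F_i(t-1)+c_t\quad\text{if }t\not\equiv i.
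\end{equation}

\begin{obs}\label{obs:route}
For vertices $u\leq t$, there is a path from $u$ to $t$ of length $h_t-h_u+F_u(t)$. Moreover, $F_u(t)\leq c_u/3$.
\end{obs}

Indeed, if $r$ is the residue of $t-u$, we follow the ray from $u$ to $t-r$, and then take $r$ spiral edges. Only tolls $c_j$ with $j>u$ are paid.

We now extend each $F_i$ continuously to the edges. In this definition, `linear' and `half' refer to height.
\begin{itemize}
\item On the ray edge $\{t,t+k\}$, the function $F_i$ is constant up to height $h_{t+k-1}$, and then falls linearly to $F_i(t+k)$.
\item On the spiral edge $\{t-1,t\}$ with $t\not\equiv i$, it is linear.
\item On the spiral edge $\{t-1,t\}$ with $t\equiv i$, it is constant on the lower half, and then falls linearly to $0$.
\end{itemize}
The functions $F_i/s$ do not depend on $s$. We always take $s$ so small that $c_1<1$, that $F_i<1$ on $\Gamma$, and that all slopes of $F_i$ with respect to height are at least $-1$. These slopes are at most $0$ on ray edges, and at most $c_t/(h_t-h_{t-1})$ on the spiral edge $\{t-1,t\}$. Therefore, $h$ and all the functions $h+F_i$ are $1$-Lipschitz on the network.

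We describe Bob's strategy in a form that also allows Alice to stand outside $\Gamma$.

\begin{lemma}\label{lem:spiral}
Let $(X,\rho)$ be a metric space containing $\Gamma$ as a subset. Suppose that $h$ and the $F_i$ extend to real functions on $X$, and that:
\begin{enumerate}[(a)]
\item On $\Gamma$, the distance $\rho$ is at most the network distance.
\item The functions $h$ and $h+F_i$ are $1$-Lipschitz on $(X,\rho)$.
\item For each $a\in X$ with $h_1\leq h(a)\leq h_n$, there is $x\in\Gamma$ such that $h(x)=h(a)$ and $F_i(x)\leq F_i(a)$ for all $i$.
\end{enumerate}
Let the voters be the $n$ vertices of $\Gamma$. Then, for every $a\in X$, Bob can claim all but at most $\frac{n}{k+1}+2k$ voters.
\end{lemma}

\begin{proof}
We may assume that $n>2k$. Let $T-1$ be the number of vertices of height at most $h(a)$.

Bob has two simple replies. If $T<n$, he can move up to the vertex $b=T+1$. For $v\geq T+1$, Observation \ref{obs:route} and (b) give
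\[
\rho(b,v)<h_v-h_{T+1}+1\leq h_v-h_T<h_v-h(a)\leq\rho(a,v),
\]
so he misses at most $T$ voters. If $T\geq3$, he can move down to the vertex $b=T-2$. For $u\leq T-2$, we have
\[
\rho(u,b)<h_{T-2}-h_u+1\leq h(a)-h_u\leq\rho(u,a),
\]
so he misses at most $n-T+2$ voters. These replies settle the cases $T\leq k$ and $T>n-k$.

Suppose now that $k<T\leq n-k$. We construct a third reply. Let $x$ be given by (c), so that $h_{T-1}\leq h(x)<h_T$. We claim that there is $p\in\{T-k,\dots,T-1\}$ such that
\begin{equation}\label{eq:gain}
F_i(x)\geq F_i(p)+c_T/2\qquad\text{for all }i\not\equiv p+1.
\end{equation}
There are four possibilities for $x$, and we use \eqref{eq:step} in each.
\begin{itemize}
\item If $x$ is on a ray edge $\{t,t+k\}$ with $T-k<t\leq T-1$, then $F_i(x)=F_i(t)$. For $i\not\equiv t$, this equals $F_i(t-1)+c_t$. We take $p=t-1$.
\item If $x$ is on the ray edge $\{T-k,T\}$, then $F_i(x)\geq F_i(T)$. For $i\not\equiv T$, this equals $F_i(T-1)+c_T$. We take $p=T-1$.
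\item If $x$ is on the upper half of the spiral edge $\{T-1,T\}$, then $F_i(x)\geq F_i(T-1)+c_T/2$ for $i\not\equiv T$. We take $p=T-1$.
\item If $x$ is on the lower half of that edge, then $F_i(x)\geq F_i(T-1)$ for every $i$. For $i\not\equiv T-1$, this equals $F_i(T-2)+c_{T-1}$. We take $p=T-2$.
\end{itemize}
This proves \eqref{eq:gain}.

Let $q\in\{T+1,\dots,T+k\}$ be congruent to $p$. Bob chooses the point $b$ on the ray between $p$ and $q$ with
\[
h(b)=h(a)+c_T/4.
\]
Such a point exists, since $h_p\leq h(a)$ and $h(a)+c_T/4<h_T+1\leq h_q$.

Let $u\leq T-k$ with $u\not\equiv p+1$. This voter can reach $b$ through $p$. Using \eqref{eq:gain}, (c), (b) and $F_u(u)=0$, we obtain
\[
\rho(u,b)\leq h(a)+c_T/4-h_u+F_u(p)<h(a)+F_u(a)-h_u\leq\rho(u,a).
\]
Next let $v\geq T+k$. This voter can reach $b$ through $q$. Since $c_q/3\leq c_T/12$,
\[
\rho(b,v)\leq h_v-h(b)+c_q/3<h_v-h(a)\leq\rho(a,v).
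\]
So Bob misses at most $(2k-1)+\lceil(T-k)/k\rceil\leq 2k-1+T/k$ voters.

Finally, Bob chooses the better of this reply and the downward one. The number of voters he misses is at most the weighted average
\[
\frac{k(2k-1+T/k)+(n-T+2)}{k+1}=\frac{n+2k^2-k+2}{k+1}\leq\frac n{k+1}+2k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{thm:tw}]
The case $k=1$ follows from $\alpha\leq1/2$. For $k\geq2$, take $h_t=t$ and apply Lemma \ref{lem:spiral} to the network $\Gamma$ itself, with $x=a$ in (c). This gives $\alpha(\Gamma_{k,n})\leq\frac1{k+1}+\frac{2k}n$, and we let $n\to\infty$.
\end{proof}

\subsection{Graphs of large treewidth}

To transfer Bob's strategy to other spaces, we need him to win with room to spare.

\begin{obs}\label{obs:margin}
Let $K\subseteq X$ be compact, and suppose that Bob can claim at least $M$ voters against every $a\in K$. Then there are $\delta>0$ and a finite set of replies such that, for each $a\in K$, one of these replies $b$ satisfies $\rho(b,v)\leq\rho(a,v)-\delta$ for at least $M$ voters $v$.
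\end{obs}

This holds because a reply to $a$ keeps a positive margin throughout a neighbourhood of $a$, and finitely many such neighbourhoods cover $K$.

Call a connected graph \emph{$\epsilon$-bad} if it admits lengths and voters for which Bob can always claim at least $(1-\epsilon)|S|$ voters. An $\epsilon$-bad graph $G$ has $\alpha(G)\leq\epsilon$.

\begin{lemma}\label{lem:minor}
If a connected graph $G$ has an $\epsilon$-bad minor $H$, then $G$ is $\epsilon$-bad.
\end{lemma}

\begin{proof}
Fix suitable lengths and voters on $H$, and let $\delta$ be given by Observation \ref{obs:margin}. Since $G$ is connected, we may assume that the branch sets of the minor cover $V(G)$. Form a spanning subgraph $G'$ from a spanning tree of each branch set, together with one edge representing each edge of $H$. The representing edges inherit their lengths from $H$, and the tree edges are given total length less than $\delta/2$.

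Collapsing the trees maps $G'$ onto $H$, and changes each distance by less than $\delta/2$. Lift every voter to one of its preimages. Bob answers $a\in G'$ with a preimage of his reply to the image of $a$, and he still claims at least $(1-\epsilon)|S|$ voters.

Give each remaining edge of $G$ a length equal to twice the diameter of $G'$. This leaves distances within $G'$ unchanged. A point $a$ on such an edge is at least as far from every point of $G'$ as the nearer end of the edge is. Bob can therefore answer $a$ with his reply to that end.
\end{proof}

\begin{lemma}\label{lem:grid}
For $l\geq2$, the graph $\Gamma_{l,l^2}$ is a minor of the $3l\times3l$ grid.
\end{lemma}

\begin{proof}
Place vertex $jl+i$ at $(i,j)\in\mathbb{Z}^2$, for $1\leq i\leq l$ and $0\leq j\leq l-1$. Every edge becomes a grid edge, except for the spiral edges from $(l,j)$ to $(1,j+1)$, where $0\leq j\leq l-2$. Route the $j$th of these along the path with successive corners
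\[
(l,j),\quad(l+1+j,j),\quad(l+1+j,-1-j),\quad(-j,-1-j),\quad(-j,j+1),\quad(1,j+1).
\]
These paths are nested and pairwise disjoint, and they meet the original square only at their ends. The drawing uses $3l-2$ columns and $2l-1$ rows.
\end{proof}

We will use three versions of the excluded grid theorem, due respectively to Robertson, Seymour and Thomas \cite{RST}, Demaine and Hajiaghayi \cite{DH}, and Chuzhoy and Tan \cite{CT}.

\begin{theorem}\label{thm:grids}
Let $G$ have treewidth $k\geq1$, and let $g$ be the side of its largest square grid minor. If $G$ is planar, then $k\leq6g+1$. If $G$ has no $H$-minor, then $k=O_H(g)$. In all cases, $k=O\big(g^9\log^{O(1)}(g+1)\big)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:every}]
The lower bound is part of Theorem \ref{thm:tw}. For the upper bound, we may assume that $g\geq12$. Let $l=\lfloor g/3\rfloor$. By Lemma \ref{lem:spiral}, the graph $\Gamma_{l,l^2}$ is $(3/l)$-bad. By Lemmas \ref{lem:minor} and \ref{lem:grid}, so is $G$. Hence $\alpha(G)\leq3/l\leq9/(g-2)\leq11/g$. Parts (i)--(iii) now follow from Theorem \ref{thm:grids}, where for (i) we use $k+1\leq6g+2\leq8g$.
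\end{proof}

\begin{remark}
A recent preprint of Hajiaghayi \cite{Haj} gives grids of side $k^{1/6}$, up to logarithmic factors. With this input, (iii) holds for every exponent below $1/6$. Note also that $\Gamma_{l,l^2}$ has fewer than $2l^2$ edges, so Proposition \ref{prop:edges} is sharp up to a constant factor.
\end{remark}

\subsection{The discrete Voronoi game}

In the game of \cite{GMPPR}, all edges have length one, every vertex is a voter, and the players alternately occupy distinct vertices for $t$ rounds. Each voter goes to the player with the nearest occupied vertex, and ties are split. Alice's share under optimal play is denoted by $VR(G,t)$. Trees satisfy $VR(G,1)\geq1/2$ and $VR(G,t)\geq1/4$ \cite{GMPPR}. These bounds are the case $k=1$ of the following.

\begin{cor}
If $G$ is connected and has treewidth at most $k$, where $k\geq1$, then $VR(G,1)\geq\frac1{k+1}$, and $VR(G,t)\geq\frac1{2k+2}$ for every $t$ for which the game is defined. The first bound is best possible for every $k$.
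\end{cor}

\begin{proof}
The first bound follows from Theorem \ref{thm:tw}. The second then follows from the inequality $VR(G,t)\geq VR(G,1)/2$, which holds for all graphs \cite[Theorem 3]{GMPPR}.

For sharpness, subdivide the network of Proposition \ref{prop:simplex} into edges of length $1/2$, so that all of Bob's replies are vertices. As in \cite{GMPPR}, attach $N$ leaves to each of the $k+1$ voters. The treewidth is still at most $k$. If Alice chooses a new leaf, Bob takes its neighbour. Otherwise, his old reply claims at least $kN$ new leaves. Alice's share is therefore at most $\frac1{k+1}+o(1)$ as $N\to\infty$.
\end{proof}

\section{The result in nearly Euclidean spaces}

\subsection{Drawing the spiral}

When $\lambda$ is large, the curve \eqref{eq:spiral} is almost radial at each of its points. A very small increase in speed along it therefore gives it the lengths that we need.

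\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\eta=\epsilon/2$, choose an integer $k>3/\epsilon$, and let $n=k^2$. Then $\frac n{k+1}+2k<\epsilon n$. Draw $\Gamma=\Gamma_{k,n}$ in a coordinate plane of $\mathbb{R}^d$ as in \eqref{eq:spiral}, and let $S$ be its set of vertices. Put $h(x)=|x|$ on all of $\mathbb{R}^d$, so that $h_t=\lambda^t$. Along the spiral, the derivative of $h$ with respect to Euclidean arc length is the constant
\[
\kappa=\Big(1+\big(2\pi/(k\log\lambda)\big)^2\Big)^{-1/2}.
\]
Fix $\lambda\geq2$ so large that $\kappa\geq1-\eta$.

We first use a discontinuous function $\varphi_0$. Let it equal $1+\eta$ outside $\Gamma$, equal $1$ inside ray edges, and equal $\kappa\big(1+c_t/(h_t-h_{t-1})\big)$ inside the spiral edge $\{t-1,t\}$. At a vertex, let it take the least of its values on the incident edges. For small $s$, the function $\varphi_0$ takes values in $[1-\eta,1+\eta]$ and is lower semicontinuous. Its integral along any path in $\Gamma$ is the network length of that path. So $\rho_{\varphi_0}$ satisfies condition (a) of Lemma \ref{lem:spiral}.

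Next we extend the $F_i$. The edges of $\Gamma$ are smooth arcs that leave each vertex in distinct directions. Hence there is a constant $L$, independent of $s$, such that each $F_i$ is $sL$-Lipschitz on $\Gamma$ for the Euclidean distance. For $a\in\mathbb{R}^d$, put
\[
F_i(a)=\min_{y\in\Gamma}\big(F_i(y)+sL|a-y|\big)+3sL\operatorname{dist}(a,\Gamma),
\]
where $\operatorname{dist}$ is Euclidean. The first term is an $sL$-Lipschitz extension of $F_i$, so the sum is a $4sL$-Lipschitz extension. We require that $4sL\leq\eta$.

To check (c), let $h_1\leq|a|\leq h_n$, let $y$ be a nearest point of $\Gamma$ to $a$, and write $\Delta=|a-y|$. From $y$ we can reach any height in $[h_1,h_n]$ by a path in $\Gamma$ along which the height is monotone. Since $|h(y)-h(a)|\leq\Delta$, we reach a point $x$ of height $h(a)$ after a Euclidean length of at most $\Delta/\kappa\leq2\Delta$. Then $|a-x|\leq3\Delta$, and so
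\[
F_i(a)\geq F_i(x)-sL|a-x|+3sL\Delta\geq F_i(x)\qquad\text{for all }i.
\]

To check (b), let $f$ be $h$ or $h+F_i$, and let $\gamma$ be a Lipschitz curve. It is enough to show that
\[
|(f\circ\gamma)'(\tau)|\leq\varphi_0(\gamma(\tau))\,|\gamma'(\tau)|
\]
for almost every $\tau$ at which both derivatives exist. If $\gamma(\tau)\notin\Gamma$, this holds because $f$ is $(1+\eta)$-Lipschitz for the Euclidean distance. Otherwise, $\gamma(\tau)\in e$, where $e$ is a single vertex or an open edge. Discarding countably many times, we may assume that $\tau$ is not isolated in $\gamma^{-1}(e)$, and compute both derivatives using only times in this set. If $e$ is a vertex, both derivatives vanish. If $e$ is an edge, the inequality holds because $f$ is $1$-Lipschitz on the network, and the ratio of a short arc of $e$ to its chord tends to $1$.

Lemma \ref{lem:spiral} now shows that, in the metric $\rho_{\varphi_0}$, Bob can always claim more than $(1-\epsilon)n$ voters.

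It remains to smooth the metric. For $j\geq1$, let $\varphi_j(x)=\inf_y\big(\varphi_0(y)+j|x-y|\big)$. These functions are Lipschitz, take values in $[1-\eta,1+\eta]$, equal $1+\eta$ outside a compact set, and increase pointwise to $\varphi_0$. We claim that $\rho_{\varphi_j}$ increases to $\rho_{\varphi_0}$.

Given $x$ and $y$, choose constant-speed curves $\gamma_j:[0,1]\to\mathbb{R}^d$ from $x$ to $y$ with $\int_{\gamma_j}\varphi_j\leq\rho_{\varphi_j}(x,y)+1/j$. Their Euclidean lengths are bounded, so a subsequence converges uniformly to a Lipschitz curve $\gamma$. Length with a continuous positive weight is lower semicontinuous under uniform convergence. Thus, along this subsequence and for each fixed $i\geq1$,
\[
\int_\gamma\varphi_i\leq\liminf_j\int_{\gamma_j}\varphi_i\leq\lim_j\rho_{\varphi_j}(x,y).
\]
Letting $i\to\infty$ proves the claim, by monotone convergence. By Dini's theorem, the convergence is uniform on compact sets. Now mollify $\varphi_j$ to obtain a smooth $\psi_j$, uniformly within $1/j$ of it, which still takes values in $[1-\eta,1+\eta]$ and equals $1+\eta$ outside a compact set. Then $\rho_{\psi_j}\to\rho_{\varphi_0}$ uniformly on compact sets as well.

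All these metrics are within a factor of two of the Euclidean one. So there is a closed ball $K$ such that, in any of them, Bob claims every voter against $a\notin K$ by choosing any point of $S$. For $a\in K$, Observation \ref{obs:margin} shows that his replies for $\rho_{\varphi_0}$ continue to work for $\rho_{\psi_j}$, once $j$ is large.

Fix such a $j$, let $\varphi(x)=\psi_j(x/R)/(1+\eta)$, and replace $S$ by $RS$. This only rescales the game. The function $\varphi$ takes values in $[1-\epsilon,1]$, and it satisfies (i) when $R$ is large enough.
\end{proof}

\begin{cor}
On a closed connected smooth manifold of dimension at least two, the continuous Riemannian metrics with $\alpha=0$ contain a dense $G_\delta$ set, in the uniform topology.
\end{cor}

\begin{proof}
Let $O_\epsilon$ be the set of metrics for which there are voters such that Bob can always claim more than $(1-\epsilon)|S|$ of them. By Observation \ref{obs:margin}, this set is open. By Baire's theorem, it suffices to show that it is dense.

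Any continuous metric can be approximated by one that is Euclidean on some ball. Take $\varphi$ and $S$ from Theorem \ref{thm:smooth}, with a parameter as small as we like. Shrink them until $S$ and the support of $\varphi-1$ lie within a tiny distance $\delta$ of the centre of the ball, and multiply the metric tensor by $\varphi^2$. If Alice is within $10\delta$ of the centre, then Bob's reply in $\mathbb{R}^d$ is within $O(\delta)$ of it, and all the relevant distances agree with those in $\mathbb{R}^d$. If she is not, he claims everyone by choosing any point of $S$.
\end{proof}

\subsection{Can the voters be fixed in advance?}

We finish by showing that they cannot, if they are in general position and sufficiently numerous.

\begin{prop}
Let $S\subset\mathbb{R}^d$ be finite, with no $d+1$ points on a hyperplane. There is $\eta>0$, depending on $S$, with the following property. In any metric $\rho$ satisfying $(1-\eta)|x-y|\leq\rho(x,y)\leq(1+\eta)|x-y|$ for all $x,y$, Alice has a position $a$ that claims at least $\frac{|S|}{d+1}-d$ voters against every $b\neq a$.
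\end{prop}

\begin{proof}
By Rado's theorem \cite{Rado}, there is a point such that every closed half-space containing it contains at least $|S|/(d+1)$ voters. Every sufficiently thin slab contains at most $d$ voters. So, close to this point, there is an open ball $U=B(z,2r)$, whose closure avoids $S$, such that every closed half-space meeting $U$ contains at least $\frac{|S|}{d+1}-d$ voters. Let $R$ bound the Euclidean distances from $S$ to points of $U$.

For $a\in B(z,r)$ and $b\neq a$, the half-space $\{x:\langle x-a,b-a\rangle\leq-r|b-a|\}$ meets $U$. By convexity, each voter $v$ in it satisfies
\[
|b-v|-|a-v|\geq\frac{\langle b-a,a-v\rangle}{|a-v|}\geq\frac rR|b-a|.
\]
Let $f_v(x)=\rho(v,x)-|x-v|$. It is enough to find $a\in B(z,r)$ such that
\begin{equation}\label{eq:flat}
|f_v(b)-f_v(a)|<\frac rR|b-a|\qquad\text{for all }v\in S\text{ and }b\neq a.
\end{equation}
The left-hand side is at most $\eta(2R+|b-a|)$, so for small $\eta$ we need only consider $|b-a|<r/2$. Implied constants below depend only on $S$ and $U$.

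Let $e_v(x)=(x-v)/|x-v|$. Since $\rho(v,\cdot)$ is $(1+\eta)$-Lipschitz, we have $|\nabla f_v+e_v|\leq1+\eta$ almost everywhere. For $\eta\leq1$, this gives
\[
|\nabla f_v|\leq3\qquad\text{and}\qquad|\nabla f_v|^2\leq3\eta-2\langle\nabla f_v,e_v\rangle.
\]
On the closure of $U$, the field $e_v$ is smooth and $f_v=O(\eta)$. Integration by parts therefore gives $\int_U|\nabla f_v|^2=O(\eta)$. Hence $\Psi=\mathbf{1}_U\sum_{v\in S}|\nabla f_v|^{d+1}$ has integral $O(\eta)$.

By the Hardy--Littlewood maximal inequality, there is $a\in B(z,r)$ such that the average of $\Psi$ over every ball centred at $a$ is $O(\eta)$. If $|b-a|<r/2$, then $B(a,2|b-a|)\subseteq U$, and Morrey's inequality on this ball gives
\[
|f_v(b)-f_v(a)|=O(\eta^{1/(d+1)})\,|b-a|.
\]
This implies \eqref{eq:flat} when $\eta$ is small enough.
\end{proof}

\end{document}
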